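\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\bf Convergence of all discrete stationary points and sharp error estimates for a control problem governed by a mixed elliptic variational inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olgu\'in and Tarzia (Int. J. Differ. Equ., 2015) studied linear finite elements for a distributed control problem governed by an obstacle problem with mixed boundary conditions. They proved that global minimizers of the discrete cost converge, and left open the error estimates and a discrete convexity inequality. We strengthen their theorem in two ways, on arbitrary Lipschitz polytopes and without a discrete maximum principle. First, on regular meshes in any dimension, all discrete C-stationary points, and so all local minimizers, converge to the optimal control. Second, in dimensions two and three, for bounded heat flux and quasi-uniform meshes, the global minimizers and their states converge with order $h^s$ and the optimal values with order $h^{2s}$, where $s\le 1/2$ is a regularity index of the linear mixed problem. On polygons we compute $s$ and show that the order $h^s$ for the control--state pair is sharp. We also characterize the meshes for which the convexity inequality holds, and show that one obtuse angle can destroy discrete uniqueness for a suitable flux.
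\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz polytope, not necessarily convex. Let $\Gamma_1$ be a nonempty union of closed boundary facets of a fixed triangulation $\tau_*$ of $\Omega$, and let $\Gamma_2=\partial\Omega\setminus\Gamma_1$. For a constant temperature $b>0$ we put
\[
V=H^1(\Omega),\qquad V_0=\{v\in V: v|_{\Gamma_1}=0\},\qquad K=\{v\in b+V_0: v\ge0\},
\]
\[
H=L^2(\Omega),\qquad Q=L^2(\Gamma_2),\qquad a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx .
\]
The form $a$ is coercive on $V_0$. Given an internal energy $g\in H$ and a heat flux $q\in Q$, the state system $(S)$ asks for $u_g\in K$ with
\begin{equation}\label{S}
a(u_g,v-u_g)\ge(g,v-u_g)_H-(q,v-u_g)_Q\qquad\forall v\in K .
\end{equation}
The state can touch the obstacle both in $\Omega$ and on $\Gamma_2$, where \eqref{S} contains a Signorini condition. For a constant $M>0$, the control problem is the following.

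\medskip
\noindent Problem $(P)$: Find $g_{op}\in H$ which minimizes
\begin{equation}\label{J}
J(g)=\frac12\|u_g\|_H^2+\frac M2\|g\|_H^2 .
\end{equation}

The map $g\mapsto u_g$ is nonnegative and pointwise convex \cite{BT,Mignot}. Hence $g_{op}$ is unique and
\begin{equation}\label{growth}
\frac M2\|g-g_{op}\|_H^2\le J(g)-J(g_{op})\qquad\forall g\in H .
\end{equation}

Olgu\'in and Tarzia \cite[Theorem 3.2]{OT} discretized the state by linear finite elements. They showed that global minimizers of the discrete cost $J_h$ converge to $g_{op}$ in $H$, and that their states converge in $V$. They asked for error estimates. They also asked whether the discrete state is pointwise convex in $g$, a question repeated for Robin conditions in \cite{OT2}. Without convexity, a descent method may stop at a point to which their theorem does not apply.

Convergence results for such problems go back to \cite{HR}. Meyer and Thoma \cite{MT} proved rates, close to one under additional assumptions, for Dirichlet conditions on convex domains and meshes with a discrete maximum principle. A discontinuous Galerkin method is analysed in \cite{AKR}, again for Dirichlet conditions on convex or smooth domains. These estimates need states in $H^2(\Omega)$, which fails in general for \eqref{S}. The same is true of the $L^2$ estimates for the Signorini problem in \cite{CH,SWW}. Moreover, the Aubin--Nitsche doubling of the order can fail for obstacle problems \cite{CM}. As for stationary points, limits of discrete C-stationary points satisfy stationarity systems of the same type \cite{GHH}, and conditions under which a stationary point is a global minimizer are given in \cite{ADH,CW}.

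Our aim is to extend the theorem of \cite{OT} to all stationary points and to answer both questions. We make no assumption on the contact set, and the convergence theorems use no discrete maximum principle.

In Section 2 we study the discrete state $u_{hg}$. For $n\le3$, quasi-uniform meshes, $g\in L^n(\Omega)$ and bounded $q$, we prove that $\|u_g-u_{hg}\|_H\le Ch^{2s}$. Here $s\in(0,1/2]$ is a regularity index of the \emph{linear} mixed problem. The bound of \cite[Lemma 3.1]{OT} for states in $H^{1+s}(\Omega)$ is $Ch^{s/2}$.

In Section 3 we show that the convexity inequality holds exactly when the stiffness matrix has no positive off-diagonal entry. For suitable mesh-dependent fluxes, non-global local minimizers and multiple global minimizers occur on arbitrarily fine meshes (Theorem \ref{t:open}). Nevertheless all C-stationary points converge, for any $n$, any regular meshes and any $q\in Q$ (Theorem \ref{t:stat}). Under the assumptions of Section 2, every global minimizer $g_h$ satisfies
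\[
\|g_h-g_{op}\|_H+\|u_{hg_h}-u_{g_{op}}\|_V\le Ch^s
\]
(Theorem \ref{t:rate}). On a polygon $s=\min\{1/2,\pi/(2\omega)\}$, where $\omega$ is the largest angle at which $\Gamma_1$ meets $\overline{\Gamma}_2$, and this order cannot be improved (Theorem \ref{t:sharp}).

\section{Discretization of the state system $(S)$}

Let $(\tau_h)$ be a regular family of conforming simplicial triangulations of $\Omega$, in each of which $\Gamma_1$ is a union of facets. The largest element diameter is $h$. Let $V_h$ be the space of continuous piecewise affine functions, $V_{h0}=V_h\cap V_0$ and $K_h=V_h\cap K$. We denote the nodes by $x_i$, the nodal basis by $\phi_i$ and nodal interpolation by $I_h$. A node is \emph{free} if it is not on $\Gamma_1$. We write $v^\pm=\max\{\pm v,0\}$.

The discrete system $(S_h)$ asks for $u_{hg}\in K_h$ with
\begin{equation}\label{Sh}
a(u_{hg},v_h-u_{hg})\ge(g,v_h-u_{hg})_H-(q,v_h-u_{hg})_Q\qquad\forall v_h\in K_h .
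\end{equation}
It has a unique solution, and $u_{hg}\to u_g$ in $V$ \cite[Section 2]{OT}. By coercivity, $u_g$ and $u_{hg}$ are Lipschitz functions of the load $(g,\cdot)_H-(q,\cdot)_Q\in V_0'$, uniformly in $h$. We define the contact forces on $V_0$ by
\[
\xi_g(v)=a(u_g,v)-(g,v)_H+(q,v)_Q,\qquad \xi_{hg}(v)=a(u_{hg},v)-(g,v)_H+(q,v)_Q .
\]
With $u_i=u_{hg}(x_i)$ and $\xi_i=\xi_{hg}(\phi_i)$, the inequality \eqref{Sh} is equivalent to
\begin{equation}\label{compl}
u_i\ge0,\qquad \xi_i\ge0,\qquad u_i\xi_i=0\qquad\text{at all free nodes.}
\end{equation}

We need the following form of the classical Lewy--Stampacchia inequality.

\begin{lemma}\label{l:LS}
Let $\kappa\ge0$ and $0\le y\in H$. Let $v$ minimize
\[
\tfrac12a(v,v)-(g,v)_H+(q,v)_Q+\tfrac\kappa2\|v-y\|_H^2
\]
over $K$. Then there are functions $0\le f_v\le g^-$ and $0\le k_v\le q^+$, vanishing where $v>0$, such that
\[
a(v,\varphi)+\kappa(v-y,\varphi)_H-(g,\varphi)_H+(q,\varphi)_Q=(f_v,\varphi)_H+(k_v,\varphi)_Q\qquad\forall\varphi\in V_0 .
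\]
\end{lemma}

\begin{proof}
Add $(g^-,v^-)_H+(q^+,v^-)_Q$ to the functional and minimize over $b+V_0$. The new functional is strictly convex and does not increase when $v$ is replaced by $v^+$. Its minimizer therefore lies in $K$ and is the given $v$. The assertion is its subdifferential optimality condition.
\end{proof}

We say that $v\in\mathbb R+V_0$ \emph{solves the linear problem with data} $(f,k)\in H\times L^\infty(\Gamma_2)$ if
\[
a(v,\varphi)=(f,\varphi)_H+(k,\varphi)_Q\qquad\forall\varphi\in V_0 .
\]
We fix $s\in(0,1/2]$ such that all solutions $v\in V_0$ satisfy
\begin{equation}\label{R}
\|v\|_{B^{1+s}_{2,\infty}(\Omega)}\le C(\|f\|_H+\|k\|_\infty).
\end{equation}
This Besov space contains $H^{1+s}(\Omega)$; we use it in order to reach the limiting exponent. The estimate always holds for some $s>0$ \cite{HMW}. For polygons, $s$ is computed in Theorem \ref{t:sharp}.

For the rest of this section we assume that
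\begin{equation}\label{A}
n\in\{2,3\},\qquad (\tau_h)\ \text{is quasi-uniform},\qquad \|g\|_{L^n(\Omega)}+\|q\|_\infty\le L .
\end{equation}
Constants may depend on $\Omega,\Gamma_1,b,s,L$ and the mesh constants. We take $h$ small, since Theorem \ref{t:L2} is trivial otherwise. We abbreviate $u=u_g$, $u_h=u_{hg}$ and $\xi_h=\xi_{hg}$. The norm of $L^2(U)$ is $\|\cdot\|_U$, and
\[
\|v\|_{h,U}=\|\nabla v\|_U+h^{-1}\|v\|_U,\qquad \|v\|_h=\|v\|_{h,\Omega}.
\]
The trace inequality gives $\|v\|_Q\le Ch^{1/2}\|v\|_h$.

We use a variant of the positive interpolant of \cite{CN}. Let $\Sigma$ be the union of the $(n-2)$-dimensional faces of $\tau_*$ on $\partial\Omega$. In the star of each node $x_i$ choose a set $U_i$ of diameter comparable to $h$, as follows. For an interior node, $U_i$ is a ball centred at $x_i$. For a boundary node with $\dist(x_i,\Sigma)>h$, it is an $(n-1)$-dimensional ball in $\partial\Omega$ centred at $x_i$. For the other nodes it is a boundary facet containing $x_i$, taken in $\Gamma_1$ if $x_i\in\Gamma_1$. Define $\Pi_hv\in V_h$ by letting $\Pi_hv(x_i)$ be the mean of $v$ over $U_i$. Then $\Pi_h$ preserves positivity and constants, $\Pi_hV_0\subset V_{h0}$, $\Pi_hK\subset K_h$, and
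\begin{equation}\label{Pi}
\|v-\Pi_hv\|_h\le Ch^\nu\|v\|_{B^{1+\nu}_{2,\infty}(\Omega)},\qquad 0<\nu<1 .
\end{equation}
Indeed, $\Pi_h$ reproduces affine functions outside a $Ch$-neighbourhood $\Sigma_h$ of $\Sigma$. So the Bramble--Hilbert lemma bounds the left side by $Ch^\nu\|v\|_{H^{1+\nu}}+C\|\nabla v\|_{\Sigma_h}$. The second term is controlled by the first: extend $v$ to $\mathbb R^n$ and use $H^\nu(\mathbb R^2)\subset L^{2/(1-\nu)}(\mathbb R^2)$ on the planes normal to the faces in $\Sigma$. Real interpolation gives \eqref{Pi}.

Next we recall the local theory of the linear problem. For $x\in\overline\Omega$ and $0<r\le1$ let
\[
B_r=B_r(x),\qquad\Omega_r=\Omega\cap B_r,\qquad w_r(y)=e^{-\varepsilon|y-x|/r}.
\]
The number $\varepsilon\in(0,1)$ depends only on the regularity of the meshes and is fixed in the proof of Lemma \ref{l:comp}. For a solution $v$ with data $(f,k)$ put
\[
E(v,r)=r^{1-n/2}\|w_r\nabla v\|_H,\qquad D(r)=r^{2-n/2}\|w_rf\|_H+r\|k\|_\infty,
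\]
\[
F(x,r)=r^{1-n/2}\|\nabla v\|_{\Omega_{\Lambda r}}+r^{2-n/2}\|f\|_{\Omega_{\Lambda r}}+r\|k\|_\infty .
\]
There are $\Lambda\ge10$ and $\alpha\in(0,1/4)$, depending only on $\Omega$ and $\Gamma_1$, such that
\begin{equation}\label{DG0}
\rho^{1-n/2}\|\nabla v\|_{\Omega_\rho}+\osc_{\Omega_\rho}v\le C(\rho/r)^{2\alpha}F(x,r),\qquad0<\rho\le5r,
\end{equation}
and, if $\dist(x,\Gamma_1)\ge\Lambda r$,
\begin{align}
\sup_{\Omega_r}|v|&\le C\big(r^{-n/2}\|v\|_{\Omega_{2r}}+D(r)\big),\label{bdd}\\
r^{1-n/2}\|\nabla v\|_{\Omega_r}&\le C\big(v(x)+D(r)\big)\qquad\text{when }v\ge0.\label{Harnack}
\end{align}
For \eqref{bdd} the equation is needed only with test functions supported in $B_{2r}$. These are the H\"older, local boundedness and Harnack estimates of De Giorgi, Nash and Moser, combined with Caccioppoli's inequality. See \cite[Chapter 8]{GT}, applied after flattening and reflection at the boundary, and \cite{Stampacchia}, \cite[Section 3]{TOB} for mixed conditions. For $\rho\le r$ we have $w_\rho\le w_r$ everywhere, and $w_\rho\le e^{-\varepsilon(r/\rho-1)}w_r$ outside $B_r$. Summing \eqref{DG0} over dyadic annuli therefore gives
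\begin{equation}\label{DG}
E(v,\rho)+\osc_{\Omega_\rho}v\le C(\rho/r)^{2\alpha}\big(E(v,r)+D(r)\big),\qquad0<\rho\le r .
\end{equation}

\begin{lemma}\label{l:loc}
There is $\sigma\in(1/2,1)$ such that every solution of the linear problem satisfies
\[
\|v-\Pi_hv\|_{h,\Omega_r}\le C(h/r)^\nu r^{n/2-1}F(x,r),\qquad h\le r\le1,
\]
in each of the following cases:
\begin{enumerate}
\item[a)] $\nu=s$;
\item[b)] $\nu=1/2$ and $\dist(x,\Gamma_1)\ge\Lambda r$;
\item[c)] $\nu=\sigma$, $\dist(x,\Gamma_1)\ge\Lambda r$ and $k=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be a standard cutoff which equals $1$ on $B_{3r}$ and is supported in $B_{4r}$. Let $c$ be the value of $v$ at a point of $\overline\Omega\cap B_{5r}$, chosen on $\Gamma_1$ if possible. By \eqref{DG0}, $|v-c|\le CF(x,r)$ on $\Omega_{5r}$. The function $z=\chi(v-c)\in V_0$ solves the linear problem with data
\[
\big(\chi f-2\nabla\chi\cdot\nabla v-(v-c)\Delta\chi,\ \ \chi k+(v-c)\partial_n\chi\big).
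\]

We rescale $z$ inside $\Omega$. Consider the finitely many hyperplanes spanned by the facets of $\tau_*$. There is $r_*>0$ such that those meeting any given closed ball of radius at most $r_*$ have a common point. If $5r<r_*$, dilate $B_{5r}$ about such a point until its radius is $r_*$ or it touches a further hyperplane, and repeat. No point of the open ball changes its position relative to any hyperplane. After finitely many steps we obtain a homothety of $B_{5r}$ onto a ball of radius $r_*$ which preserves membership in $\Omega$, $\Gamma_1$ and $\Gamma_2$. If $5r\ge r_*$ we use the identity. The transported function $\tilde z\in V_0$, extended by zero, solves the linear problem with data of norm at most $CF(x,r)$.

We claim that $\|\tilde z\|_{B^{1+\nu}_{2,\infty}}\le CF(x,r)$. In case a) this is \eqref{R}. In case b), $\tilde z$ solves a pure Neumann problem, and on Lipschitz domains data in $L^2(\Omega)\times L^2(\partial\Omega)$ give solutions in $H^{3/2}$ \cite{JK,Costabel}. In case c) write $\nabla z=\chi\nabla v+(v-c)\nabla\chi$. The second field is in $H^1$. The first has divergence and curl in $L^2$ and zero normal trace. On a Lipschitz polyhedron the space of such fields embeds in $H^\sigma$ for some $\sigma>1/2$ \cite[Proposition 3.7]{ABDG}; for $n=2$ use $\Omega\times(0,1)$. Applying this to the transported fields proves the claim.

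Scaling back, $\|z\|_{B^{1+\nu}_{2,\infty}}\le Cr^{n/2-1-\nu}F(x,r)$. Since $v-\Pi_hv=z-\Pi_hz$ on $\Omega_r$, the result follows from \eqref{Pi}.
\end{proof}

We now compare $u_h$, at each scale $r$, with the solution of a continuous obstacle problem. For given $x$ and $r$ put
\[
\Phi(r)=E(u_h,r)+r,\qquad \tn{\varphi}^2=r^{2-n}\big(\|w_r\nabla\varphi\|_H^2+r^{-2}\|w_r\varphi\|_H^2\big).
\]
Let $v_r\in K$ be the minimizer in Lemma \ref{l:LS} with $\kappa=r^{-2}$ and $y=u_h$. It solves the linear problem with data $(g+f_{v_r}+r^{-2}(u_h-v_r),\,k_{v_r}-q)$. In the next two lemmas $D(r)$ refers to these data.

\begin{lemma}\label{l:comp}
There is a constant $N_0\ge16$ such that the following hold.
\begin{enumerate}
\item[a)] $\|u-u_h\|_V\le Ch^s$, and $|\xi_h(\varphi)|\le Ch^s\|\varphi\|_h$ for all $\varphi\in V_0$.
\item[b)] If $N_0h\le r\le1$, then $\tn{v_r-u_h}\le C(h/r)^s\Phi(r)$ and $D(r)\le Cr+C(h/r)^s\Phi(r)$.
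\item[c)] If $N_0h\le r\le1$, $\dist(x,\Gamma_1)\ge\delta>0$ and $\varphi\in V_0$ is supported in $B_{2r}$, then
\[
|\xi_h(\varphi)|\le C_\delta\big((h/r)^{1/2}\Phi(r)+h^sr\big)\,r^{n/2-1}\|\varphi\|_h .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
a) We follow Falk \cite{Falk}. Lemma \ref{l:LS}, \eqref{R} and \eqref{Pi} give $\|u-\Pi_hu\|_h\le Ch^s$ and $|\xi_g(\varphi)|\le Ch^{1/2}\|\varphi\|_h$. By \eqref{S} and \eqref{Sh},
\[
a(u-u_h,u-u_h)\le a(u-u_h,u-\Pi_hu)+\xi_g(\Pi_hu-u).
\]
This proves the first bound. The second follows from $\xi_h=\xi_g+a(u_h-u,\cdot)$.

b) Write $v=v_r$, $w=w_r$ and $\zeta(\varphi)=(f_v,\varphi)_H+(k_v,\varphi)_Q$. Then
\begin{equation}\label{diff}
a(v-u_h,\varphi)+r^{-2}(v-u_h,\varphi)_H=\zeta(\varphi)-\xi_h(\varphi)\qquad\forall\varphi\in V_0 .
\end{equation}
By \eqref{A}, $\|wg\|_H\le Cr^{n/2-1}$ and $\|wq\|_Q\le Cr^{(n-1)/2}$. Hence
\begin{equation}\label{zeta}
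|\zeta(w\varphi)|\le Cr^{n/2-1}(hr)^{1/2}\|\varphi\|_h,\qquad D(r)\le Cr+\tn{v-u_h}.
\end{equation}

Put $z_h=\Pi_hv-u_h\in V_{h0}$, $\varphi=I_h(w^2z_h)$ and $Y=r^{1-n/2}\|w(v-\Pi_hv)\|_h$. Note that $\tn{v-\Pi_hv}\le CY$. By \eqref{compl},
\[
\xi_h(\varphi)=\sum_i\xi_i\,w(x_i)^2\,\Pi_hv(x_i)\ge0 .
\]
Also $\varphi\le Cw^2\Pi_hv$ and $\zeta(w^2v)=0$, so that
\[
\zeta(\varphi)\le C\zeta\big(w^2(\Pi_hv-v)\big)\le Cr^{n-2}(hr)^{1/2}Y .
\]
Let $w_T$ be a value of $w$ on the element $T$. The nodal values of $\varphi-w_T^2z_h$ on $T$ are bounded by $C\varepsilon(h/r)w_T^2|z_h(x_i)|$. An inverse estimate gives $\|\varphi-w_T^2z_h\|_{h,T}\le C\varepsilon r^{-1}w_T^2\|z_h\|_T$. We can thus fix $\varepsilon$ so small that
\[
a(z_h,\varphi)+r^{-2}(z_h,\varphi)_H\ge\tfrac12r^{n-2}\tn{z_h}^2 .
\]
Inserting these bounds in \eqref{diff} gives $\tn{z_h}^2\le CY\tn{z_h}+C(hr)^{1/2}Y$. Therefore
\begin{equation}\label{wFalk}
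\tn{v-u_h}\le C\big(Y+(hr)^{1/2}\big).
\end{equation}

Cover $\overline\Omega$ by the balls $B_r(y_j)$, where $\{y_j\}$ is a maximal $r/2$-separated subset of $\overline\Omega$. We have
\[
\sum_jw(y_j)^2F(y_j,r)^2\le C\big(E(v,r)+D(r)\big)^2\le C\big(\Phi(r)+\tn{v-u_h}\big)^2 .
\]
So Lemma \ref{l:loc}\,a) yields $Y\le C(h/r)^s(\Phi(r)+\tn{v-u_h})$. For $N_0$ large the last term is absorbed in \eqref{wFalk}. Since $(hr)^{1/2}\le(h/r)^{1/2}\Phi(r)$, this and \eqref{zeta} prove b).

c) On the balls with $\dist(y_j,\Gamma_1)\ge\Lambda r$ we use Lemma \ref{l:loc}\,b) instead. On the union of the other balls $w\le Ce^{-\varepsilon\delta/r}$, and there we use a global bound. Comparison of $v$ with the competitor $u_h$ gives $\|v-u_h\|_H\le C$, so $\|v-\Pi_hv\|_h\le Ch^sr^{-2}$ by \eqref{R} and \eqref{Pi}. Thus
\[
Y\le C(h/r)^{1/2}\Phi(r)+C_\delta h^sr .
\]
As $w$ is bounded below on $B_{2r}$, the claim follows from \eqref{diff}, \eqref{zeta} and \eqref{wFalk}.
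\end{proof}

The next lemma replaces the discrete maximum principle. It shows that $u_h$ grows at most linearly away from a contact point, even at a reentrant corner. The iteration over scales follows the idea of large-scale regularity in homogenization \cite{AL}.

\begin{lemma}\label{l:growth}
There is $\delta\in(0,1)$ such that $u\ge b/2$ and $u_h\ge b/2$ within distance $2\delta$ of $\Gamma_1$. If $\dist(x,\Gamma_1)\ge\delta$ and $m=u_h(x)$, then
\begin{equation}\label{lin}
\Phi(r)+\osc_{\Omega_r}u_h\le C\big(r+r^\alpha m^{1-\alpha}\big),\qquad h\le r\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $0<\theta<1$ and $N_0h\le r\le1$. By \eqref{DG} for $v_r$ and Lemma \ref{l:comp}\,b),
\[
\Phi(\theta r)\le C\big(\theta^{2\alpha}+\theta^{1-n/2}(h/r)^s\big)\Phi(r).
\]
Choose $\theta$, and then $N_1\ge N_0$, so that $\Phi(\theta r)\le\theta^\alpha\Phi(r)$ for $r\ge N_1h$. We iterate, and use the trivial bound $\Phi(\rho)\le(r/\rho)^{n/2-1}\Phi(r)$ for comparable radii $\rho\le r$. This gives $\Phi(\rho)\le C(\rho/r)^\alpha\Phi(r)$ for $h\le\rho\le r\le1$ and every centre. Moving the centre by at most $\rho$ changes $\Phi(\rho)$ by a bounded factor. Poincar\'e's inequality on dyadic balls down to radius $h$, and an inverse estimate at that radius, now give
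\begin{equation}\label{holder}
\Phi(\rho)+\osc_{\Omega_\rho}u_h\le C(\rho/r)^\alpha\Phi(r),\qquad h\le\rho\le r\le1 .
\end{equation}
Since $\Phi(1)\le C$, the function $u_h$ is uniformly bounded. The existence of $\delta$ follows from \eqref{holder} and from \eqref{DG} for $u$.

Now let $\dist(x,\Gamma_1)\ge\delta$ and $N_0h\le r\le\delta/\Lambda$. For $h\le\rho\le r$,
\begin{align*}
v_r(x)&\le m+\osc_{\Omega_\rho}v_r+\osc_{\Omega_\rho}u_h+C\rho^{-n/2}\|v_r-u_h\|_{\Omega_\rho}\\
&\le m+C\big((\rho/r)^\alpha+(r/\rho)^{n/2}(h/r)^s\big)\Phi(r).
\end{align*}
The choice $\rho=r(h/r)^{s/n}$ gives $v_r(x)\le m+C(h/r)^\beta\Phi(r)$ with $\beta=\alpha s/n$. Since $v_r\ge0$, we can apply \eqref{Harnack}. Together with Lemma \ref{l:comp}\,b) it yields
\[
r^{1-n/2}\|\nabla u_h\|_{\Omega_r}\le C(m+r)+C(h/r)^\beta\Phi(r).
\]
Splitting the integral in $E(u_h,\theta r)$ at $\partial B_r$, we find
\[
\Phi(\theta r)\le C\theta^{1-n/2}\Big[m+r+\big((h/r)^\beta+e^{-\varepsilon/\theta}\big)\Phi(r)\Big].
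\]
Choose a new $\theta$, and then $N_2\ge N_0$, so that $\Phi(\theta r)\le\theta^2\Phi(r)+C(m+r)$ for $N_2h\le r\le\delta/\Lambda$. Iteration from $r=\delta/\Lambda$ gives $\Phi(r)\le C(m+r)$ for all $h\le r\le1$. Finally, apply \eqref{holder} to the radii $r$ and $\max\{r,\min\{m,1\}\}$ to obtain \eqref{lin}.
\end{proof}

\begin{theorem}\label{t:L2}
Under \eqref{R} and \eqref{A},
\[
\|u_g-u_{hg}\|_V\le Ch^s,\qquad \|u_g-u_{hg}\|_H\le Ch^{2s}.
\]
\end{theorem}

\begin{proof}
The first bound is Lemma \ref{l:comp}\,a). For the second we use the continuous maximum principle with a barrier built from the discrete contact force, an idea from a posteriori analysis \cite{NSV}. Define $\hat u\in b+V_0$ by
\[
a(\hat u,\varphi)=(g,\varphi)_H-(q,\varphi)_Q+\xi_h(\Pi_h\varphi)\qquad\forall\varphi\in V_0 .
\]
If $\xi_i>0$, then $u_i=0$ and $\dist(x_i,\Gamma_1)\ge2\delta$. By \eqref{lin}, $u_h\le Ch$ on the star of $x_i$, and hence $\xi_i\le Ch^{n-1}$. So $\hat u$ solves a linear problem with $|f|\le|g|+C/h$ and $|k|\le C$. For these data $D(h)\le Ch$.

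The function $e=u_h-\hat u\in V_0$ satisfies $a(e,\varphi)=\xi_h(\varphi-\Pi_h\varphi)$. Take for $\varphi\in V_0$ the solution with data $(e,0)$. Then Lemma \ref{l:comp}\,a), \eqref{R} and \eqref{Pi} give
\begin{equation}\label{eL2}
\|e\|_H\le Ch^{2s}.
\end{equation}
It remains to show that $|u-\hat u|\le Ch^{2s}$.

\emph{Step 1: a dual estimate.} Let $f$ be supported in $\Omega_r$ with $\|f\|_H=r^{-n/2}$, and let $z\in V_0$ have data $(f,0)$. We claim that
\begin{equation}\label{dual}
E(z,r)\le Cr^{2-n}.
\end{equation}
Let $\rho_l=2^lr$ run over the dyadic radii not exceeding $1$. Add and subtract $\int f$ times the normalized indicator functions of the sets $\Omega_{\rho_l}$. This gives $f=\sum_lf_l$, where $f_l$ is supported in $\Omega_{\rho_l}$, $\|f_l\|_H\le C\rho_l^{-n/2}$, and all $f_l$ but the last have mean zero. By Poincar\'e's inequality the corresponding solutions satisfy $\|\nabla z_l\|_H\le C\rho_l^{1-n/2}$. By \eqref{DG}, $E(z_l,r)\le C(r/\rho_l)^{2\alpha}\rho_l^{2-n}$. Summation proves \eqref{dual}.

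\emph{Step 2: a pointwise estimate.} Let $\dist(x,\Gamma_1)\ge\delta$ and $m=u_h(x)$. Put $r_j=2^jN_0h$, and let $j_*$ be the first index with $2\Lambda r_{j_*}>\delta$. Take a smooth partition of unity $\chi_0,\dots,\chi_{j_*}$ with $|\nabla\chi_j|\le C/r_j$, such that $\chi_j$ is supported in $B_{2r_j}$ for $j<j_*$ and vanishes on $B_{r_j/2}$ for $j\ge1$. Then $e=\sum_je_j$, where $e_j\in V_0$ solves
\[
a(e_j,\varphi)=\xi_h\big(\chi_j(\varphi-\Pi_h\varphi)\big)\qquad\forall\varphi\in V_0 .
\]
For $j\ge1$ the right side vanishes if $\varphi$ is supported in $B_{r_j/4}$. Thus \eqref{bdd} gives
\[
h^{-n/2}\|e_j\|_{\Omega_{2h}}\le Cr_j^{-n/2}\|e_j\|_{\Omega_{r_j}} .
\]
For $j=0$ this inequality is trivial. As in \eqref{eL2}, $\|e_{j_*}\|_H\le Ch^{2s}$, and $r_{j_*}$ is bounded below.

For $j<j_*$ take $r=r_j$, and $f$ and $z$ as in Step 1. Then $(e_j,f)_H=\xi_h(\chi_j(z-\Pi_hz))$. By Lemma \ref{l:loc}\,c) and \eqref{dual}, $\|z-\Pi_hz\|_{h,\Omega_{2r}}\le C(h/r)^\sigma r^{1-n/2}$. Lemma \ref{l:comp}\,c) and \eqref{lin} then give
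\[
r_j^{-n/2}\|e_j\|_{\Omega_{r_j}}\le C(h/r_j)^{\sigma+1/2}\big(r_j+r_j^\alpha m^{1-\alpha}\big)+Ch^{s+\sigma}r_j^{1-\sigma}.
\]
Since $s\le1/2<\sigma<1$, summation over $j$ yields
\[
h^{-n/2}\|e\|_{\Omega_{2h}}\le C\big(h^{2s}+h^\alpha m^{1-\alpha}\big).
\]
Apply \eqref{bdd} to $\hat u-m$ with radius $h$, and use \eqref{lin} and Young's inequality:
\[
|\hat u(x)-m|\le C\big(h^{2s}+h^\alpha m^{1-\alpha}\big)\le m+Ch^{2s}.
\]
We have proved that
\begin{equation}\label{two}
-Ch^{2s}\le\hat u(x)\le2u_h(x)+Ch^{2s}\qquad\text{if }\dist(x,\Gamma_1)\ge\delta .
\end{equation}

\emph{Step 3: comparison.} By \eqref{two} and Lemma \ref{l:growth}, there is $\eta=Ch^{2s}$ such that $\hat u\ge-\eta$ on $\{u=0\}$, and $\hat u\le\eta$ on each $U_i$ with $\xi_i>0$. We have
\[
a(u-\hat u,\varphi)=\xi_g(\varphi)-\xi_h(\Pi_h\varphi),
\]
and both $\xi_g$ and $\xi_h\circ\Pi_h$ are nonnegative functionals. For $\varphi=(u-\hat u-\eta)^+$ we have $\xi_g(\varphi)=0$, so $a(\varphi,\varphi)\le0$. For $\varphi=(\hat u-u-\eta)^+$ we have $\xi_h(\Pi_h\varphi)=0$, so again $a(\varphi,\varphi)\le0$. Hence $|u-\hat u|\le\eta$ in $\Omega$.
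\end{proof}

\section{Discretization of the control problem $(P)$}

We return to arbitrary $n$, regular meshes and $q\in Q$. Constants may now depend on $M$ as well. The discrete problem $(P_h)$ is to minimize over $H$ the functional
\[
J_h(g)=\frac12\|u_{hg}\|_H^2+\frac M2\|g\|_H^2 .
\]
It has a solution \cite[Theorem 3.1]{OT}. For $g\in V_{h0}$ we put
\[
p=-Mg,\qquad \mu_{hg}(v)=(u_{hg},v)_H-a(p,v),\qquad p_i=p(x_i),\qquad\mu_i=\mu_{hg}(\phi_i).
\]
Following the terminology of \cite{SS}, we call $g\in V_{h0}$ \emph{C-stationary} if
\begin{equation}\label{Cstat}
\mu_iu_i=0,\qquad p_i\xi_i=0,\qquad \mu_ip_i\ge0\qquad\text{at all free nodes.}
\end{equation}
The set of these controls is denoted by $\mathcal C_h(q)$.

\begin{lemma}\label{l:stat}
\begin{enumerate}
\item[a)] For $g\in V_{h0}$ and $\tilde g\in H$,
\begin{equation}\label{id}
\begin{split}
J_h(\tilde g)-J_h(g)={}&\frac12\|u_{h\tilde g}-u_{hg}\|_H^2+\frac M2\|\tilde g-g\|_H^2\\
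&+\mu_{hg}(u_{h\tilde g}-u_{hg})+\xi_{h\tilde g}(p)-\xi_{hg}(p).
\end{split}
\end{equation}
\item[b)] Every local minimizer of $J_h$ is C-stationary. It also satisfies $\mu_i\ge0$ and $p_i\ge0$ wherever $u_i=\xi_i=0$.
\item[c)] Every $g\in\mathcal C_h(q)$ satisfies $\|g\|_V+\|u_{hg}\|_V\le C(1+\|q\|_Q)$, with $C$ independent of $h$ and $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Expand the two squares and insert the definitions.

b) The component of $g$ orthogonal to $V_{h0}$ does not affect the state, so it vanishes at a local minimizer. The mass matrix is invertible. Hence any numbers $(u_i,\xi_i)$ satisfying \eqref{compl} are produced by exactly one control in $V_{h0}$, which depends affinely on them. By \eqref{id}, an admissible change of one $u_i$ by $t$ changes $J_h$ by $t\mu_i+O(t^2)$. An admissible change of one $\xi_i$ by $t$ changes it by $tp_i+O(t^2)$. All the conditions follow.

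c) Since $\mu_{hg}(p)\ge0$, we have $a(p,p)\le(u_{hg},p)_H$. Taking $v_h=b$ in \eqref{Sh}, we get
\[
a(u_{hg}-b,u_{hg}-b)+\frac1Ma(p,p)\le\frac1M(p,b)_H-(q,u_{hg}-b)_Q .
\]
Coercivity gives the bound.
\end{proof}

The open problem of \cite{OT} asks whether, for all $g_1,g_2\in H$ and $t\in[0,1]$,
\begin{equation}\label{conv}
u_{h,\,tg_1+(1-t)g_2}\le t\,u_{hg_1}+(1-t)\,u_{hg_2}\qquad\text{in }\Omega,
\end{equation}
or at least whether the corresponding inequality between the $H$-norms holds. Either one would make $J_h$ strictly convex. Put $A_{ij}=a(\phi_i,\phi_j)$. We shall use the elementary fact that, for $v\in V_h$,
\begin{equation}\label{DMP}
a(I_hv^+,I_hv^+)\le a(v,I_hv^+)\qquad\text{if }A_{ij}\le0\text{ whenever }v(x_i)v(x_j)<0 .
\end{equation}

\begin{theorem}\label{t:open}
\begin{enumerate}
\item[a)] The inequality \eqref{conv} holds for all $g_1,g_2,t$ if and only if $A_{ij}\le0$ for all distinct free nodes. In that case $\mathcal C_h(q)$ has exactly one element.
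\item[b)] Let $\Omega=\{0<y_2<y_1<1\}$, let $\Gamma_1$ be the side $y_1=1$, and let $b,M>0$. There is a quasi-uniform family of meshes, each with exactly one obtuse angle, with the following properties for all small $h$. For some flux, bounded in $L^\infty(\Gamma_2)$ independently of $h$, the functional $J_h$ has a local minimizer which is not global. For some other flux in $L^\infty(\Gamma_2)$, the problem $(P_h)$ has at least two solutions. In particular, the inequality between the $H$-norms fails too.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Sufficiency is the usual comparison argument. Let $v\in V_{h0}$ be the left side of \eqref{conv} minus the right side. At a node where $v>0$, the contact force of the left side vanishes. So $a(v,I_hv^+)\le0$, and $v\le0$ by \eqref{DMP}.

Under the same sign condition, let $g\in\mathcal C_h(q)$. By \eqref{DMP} and \eqref{Cstat},
\[
a(I_hp^-,I_hp^-)\le\mu_{hg}(I_hp^-)-(u_{hg},I_hp^-)_H\le0,
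\]
so $p\ge0$. If $p_i>0$, then $\mu_i\ge0$ by \eqref{Cstat}. If $p_i=0$, then $\mu_i=(u_{hg},\phi_i)_H-\sum_{j\ne i}A_{ij}p_j\ge0$. Now \eqref{id} shows that $g$ is the unique solution of $(P_h)$.

Conversely, let $A_{ij}>0$ for two distinct free nodes. Let $u^0\in K_h$ vanish at all free nodes, and let $N$ be large. Choose $g_1$ and $g_2$ with states $u^0+2\phi_i$ and $u^0$, and with the following contact forces: $0$ and $2N$ respectively at $x_i$; both $0$ at $x_j$; both $N$ at the other free nodes. Then $u^0+(A_{ij}/A_{jj})\phi_j$ satisfies \eqref{compl} for the control $(g_1+g_2)/2$. So \eqref{conv} fails at $x_j$.

b) Let $1/\ell$ be a large integer. Triangulate $\Omega$ by the lines on which $y_1$, $y_2$ or $y_1-y_2$ is a multiple of $\ell$. Bisect the triangle at $x_1=(0,0)$ by joining $x_2=(\ell,\ell)$ to $x_3=(\ell/2,0)$. The only obtuse angle is the one at $x_3$ in the triangle $T=[x_1,x_2,x_3]$, which is the star of $x_1$. Thus $A_{12}=A_{21}$ is the only positive off-diagonal entry. Direct computation gives
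\begin{equation}\label{entries}
A_{12}=\frac14,\qquad A_{22}=2,\qquad(\phi_1,\phi_2)_H=\frac{\ell^2}{48},\qquad\|\phi_2\|_H^2=\frac{\ell^2}4 .
\end{equation}

For $i=1,2,3$ choose $\psi_i$, supported on one edge in $\Gamma_2$, with $(\psi_i,\phi_j)_Q=\delta_{ij}$ for all $j$ and $\|\psi_i\|_\infty\le C/\ell$. Put
\[
\kappa=b\ell\big(1+2/\sqrt M\big),\qquad \bar q=-\partial_n(by_1)-\kappa\psi_2 .
\]
Then $(\bar q,\phi_2)_Q=-2b\ell/\sqrt M$. Consider the auxiliary control problem with flux $\bar q$ in which the state is prescribed to be zero at $x_1$ and $x_3$. Its test space is $W=\{v\in V_{h0}:v(x_1)=v(x_3)=0\}$. Let $\bar g$ be a minimizer, $\bar u$ its state, $\bar p=-M\bar g$, and $\bar J$ the minimal cost. Lemma \ref{l:stat}\,b) and the argument in part a) apply with $W$ in place of $V_{h0}$. They give $\bar p\in W$ and $\bar p\ge0$.

We first show that $\bar u(x_2)>0$. Let $G\in W$ solve $a(G,v)=v(x_2)$ for all $v\in W$. Applying \eqref{DMP} to $-G$ and to $G-G(x_2)$ gives $0\le G\le G(x_2)$. Moreover
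\[
G(x_2)=a(G,G)\ge\|\nabla G\|_T^2=G(x_2)^2/4,
\]
so $G\le4$. The function $U=by_1+\kappa G$ satisfies $a(U,v)+(\bar q,v)_Q=0$ on $W$. Applying \eqref{DMP} to the difference, we see that $U$ bounds from above the auxiliary state of every nonpositive control. In particular $\bar u\le by_1+4\kappa$. Comparison with the control $0$ gives $\sqrt M\|\bar g\|_H\le\|U\|_H\le2b$ for small $\ell$. If $\bar u(x_2)$ were zero, the contact force at $x_2$ would be at most
\[
\|\bar g\|_H\|\phi_2\|_H+(\bar q,\phi_2)_Q\le-b\ell/\sqrt M<0,
\]
which is impossible.

Stationarity at $x_2$ now gives $2\bar p(x_2)\ge a(\bar p,\phi_2)=(\bar u,\phi_2)_H\ge\ell^2\bar u(x_2)/4$. By \eqref{entries},
\begin{equation}\label{neg}
(\bar u,\phi_1)_H-a(\bar p,\phi_1)\le\Big(\frac1{48}-\frac1{32}\Big)\ell^2\,\bar u(x_2)<0 .
\end{equation}

For $i=1,3$ let $c_i=a(\bar u,\phi_i)-(\bar g,\phi_i)_H+(\bar q,\phi_i)_Q$. The bounds above give $|c_i|\le C\ell$. For $t\ge0$ consider the original problem $(P_h)$ with flux
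\[
q_t=\bar q+(t-c_1)\psi_1+(t-c_3)\psi_3 .
\]
The state of $\bar g$ is $\bar u$, with $\xi_1=\xi_3=t$. Any control with $\xi_1\xi_3>0$ has the same state as in the auxiliary problem, so its cost is at least $\bar J$. Hence $\bar g$ is a local minimizer for each $t>0$. For $t=0$ it is not one, by \eqref{neg} and Lemma \ref{l:stat}\,b).

The minimal cost $j(t)$ is therefore a continuous function with $j\le\bar J$ and $j(0)<\bar J$. Controls of cost at most $\bar J$, and their states, are bounded independently of $t$. For large $t$ they thus have $\xi_1,\xi_3>0$, and $j(t)=\bar J$. Let $t_*>0$ be the smallest $t$ with $j(t)=\bar J$.

For $0<t<\min\{t_*,\ell\}$, the flux $q_t$ is bounded independently of $h$ and the local minimizer $\bar g$ is not global. For $t<t_*$ all global minimizers have $\xi_1\xi_3=0$. As $t\uparrow t_*$ they accumulate in $V_{h0}$ at a global minimizer for $q_{t_*}$ with $\xi_1\xi_3=0$. It differs from the global minimizer $\bar g$.
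\end{proof}

Without the sign condition on $A_{ij}$, the argument for $p\ge0$ and $\mu_i\ge0$ breaks down. These signs are nevertheless recovered in the limit.

\begin{lemma}\label{l:sign}
Let $h\to0$ along a sequence. Let $p_h\in V_{h0}$ and $f_h\in H$ satisfy $p_h\rightharpoonup p$ in $V$ and $f_h\to f\ge0$ in $H$. Put $\mu_h=(f_h,\cdot)_H-a(p_h,\cdot)$ and $\mu=(f,\cdot)_H-a(p,\cdot)$. If $\mu_h(\phi_i)\,p_h(x_i)\ge0$ at all free nodes, then $p\ge0$, and $\mu(v)\ge0$ for all nonnegative $v\in V_0$.
\end{lemma}

\begin{proof}
Let $0\le\varphi\in C^\infty(\overline\Omega)$. The hypothesis gives $\mu_h(I_h(\varphi p_h))\ge0$. Since $p_h$ is affine on each element, local interpolation and inverse estimates give $\|I_h(\varphi p_h)-\varphi p_h\|_V\le C_\varphi h\|p_h\|_V$. In
\[
a(p_h,\varphi p_h)=\int_\Omega\varphi|\nabla p_h|^2\,dx+\int_\Omega p_h\nabla p_h\cdot\nabla\varphi\,dx
\]
the first term is weakly lower semicontinuous and the second converges. Hence $\mu(\varphi p)\ge0$.

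We extend this to all measurable $\varphi$ with $0\le\varphi\le N$ and $z=\varphi p\in V_0$, using Friedrichs' commutator argument. Extend $p$ and $z$ to $H^1(\mathbb R^n)$, and replace $z$ by the median of $0$, $z$ and $Np$. Then $z=\varphi p$ with $0\le\varphi\le N$ on all of $\mathbb R^n$. For standard mollifiers $\eta_t$,
\[
\big((\varphi*\eta_t)p-z*\eta_t\big)(x)=\int\eta_t(x-y)\big(p(x)-p(y)\big)\varphi(y)\,dy .
\]
Since $\|p-p(\cdot-y)\|_{L^2}\le|y|\,\|\nabla p\|_{L^2}$, the right side is $O(t)$ in $L^2$ and bounded in $H^1$. So $(\varphi*\eta_t)p\rightharpoonup z$ in $V_0$ as $t\to0$, and $\mu(z)\ge0$.

The choice $z=-p^-$ gives $a(p^-,p^-)\le-(f,p^-)_H\le0$, so $p\ge0$. For $0\le v\in V_0$, the choice $z=\min\{v,Np\}$ gives
\[
\mu(v)\ge\mu\big((v-Np)^+\big)\ge\int_{\{v>Np\}}\big(N|\nabla p|^2-\nabla p\cdot\nabla v\big)\,dx\ge-\frac{a(v,v)}{4N}.
\]
Let $N\to\infty$.
\end{proof}

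We can now prove the two improvements of \cite[Theorem 3.2]{OT}.

\begin{theorem}\label{t:stat}
Let $n\ge2$ and let $(\tau_h)$ be any regular family. For every $L>0$,
\[
\lim_{h\to0^+}\ \sup_{\|q\|_Q\le L}\ \sup_{g_h\in\mathcal C_h(q)}\Big(\|g_h-g_{op}\|_H+\|u_{hg_h}-u_{g_{op}}\|_V\Big)=0,
\]
where $g_{op}$ is the optimal control for the flux $q$. In particular, every choice of local minimizers of $J_h$ converges to $g_{op}$. Moreover $g_{op}\le0$ and $\|g_{op}\|_V\le C(1+\|q\|_Q)$.
\end{theorem}

\begin{proof}
Take a sequence $h\to0$, fluxes with $\|q_h\|_Q\le L$, and $g_h\in\mathcal C_h(q_h)$. Let $\tilde g_h$ solve $(P)$ for the flux $q_h$. At level $h$, all states and costs are taken with this flux. It suffices to prove convergence along a subsequence.

The $\tilde g_h$ are bounded in $H$, by comparison with the control $0$. By Lemma \ref{l:stat}\,c) we may assume that $q_h\rightharpoonup q$ in $Q$, $\tilde g_h\rightharpoonup\tilde g$ in $H$, and $p_h=-Mg_h\rightharpoonup p$ in $V$. The maps $V\to H$ and $V\to Q$ are compact, so the loads converge strongly in $V_0'$. Hence $u_{hg_h}$ and $u_{g_h}$ converge in $V$ to the same function $u\ge0$. Likewise $u_{h\tilde g_h}$ and $u_{\tilde g_h}$ converge in $V$ to the state $\tilde u$ of $(\tilde g,q)$. Consequently
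\begin{equation}\label{o1}
J_h(\tilde g_h)-J_h(g_h)=J(\tilde g_h)-J(g_h)+o(1)\le o(1).
\end{equation}
Lemma \ref{l:sign} applies with $f_h=u_{hg_h}$. It shows that $p\ge0$, and that the weak limit $\mu$ of $\mu_h=\mu_{hg_h}$ in $V_0'$ is nonnegative.

We examine the last three terms of \eqref{id} for the pair $g_h$, $\tilde g_h$. By \eqref{Cstat}, $\xi_{hg_h}(p_h)=0$. Next, $\xi_{h\tilde g_h}(p_h)\to\xi_{\tilde g}(p)$, and this is nonnegative because $\tilde u+p\in K$.

For the remaining term put $v_h=u_{h\tilde g_h}-u_{hg_h}$, which tends to $v=\tilde u-u$ in $V$. At a node with $\mu_i\ne0$ we have $u_{hg_h}=0$, so $v_h\ge0$ there. Thus $\mu_h(v_h)=\mu_h(I_hv_h^+)$. We claim that $I_hv_h^+\to v^+$ in $V$. Let $Z_h$ be the union of the elements on which $v_h$ changes sign. Outside $Z_h$ we have $I_hv_h^+=v_h^+$. On $Z_h$ we have $|\nabla I_hv_h^+|\le C|\nabla v_h|$ and $|v_h|\le h|\nabla v_h|$. The latter bound gives $\|v\|_{Z_h}\to0$, and hence $|Z_h\cap\{v\ne0\}|\to0$. Since $\nabla v=0$ almost everywhere on $\{v=0\}$, it follows that $\|\nabla v_h\|_{Z_h}\to0$. As $v_h^+\to v^+$ in $V$, the claim holds. Therefore $\mu_h(v_h)\to\mu(v^+)\ge0$.

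Now \eqref{id} and \eqref{o1} give $\|\tilde g_h-g_h\|_H\to0$. Then $\tilde u=u$, and so $\|u_{hg_h}-u_{\tilde g_h}\|_V\to0$.

For the last assertion keep $q$ fixed and let $g_h$ solve $(P_h)$. Then $g_{op}=-p/M\le0$, and the bound follows from Lemma \ref{l:stat}\,c).
\end{proof}

\begin{theorem}\label{t:rate}
Let $n\in\{2,3\}$, let $(\tau_h)$ be quasi-uniform, let $\|q\|_\infty\le L$, and let $s\in(0,1/2]$ satisfy \eqref{R}. Then every solution $g_h$ of $(P_h)$ satisfies
\[
\|g_h-g_{op}\|_H+\|u_{hg_h}-u_{g_{op}}\|_V\le Ch^s,\qquad |J_h(g_h)-J(g_{op})|\le Ch^{2s}.
\]
The constant depends on $q$ only through $L$.
\end{theorem}

\begin{proof}
By Lemma \ref{l:stat} and Theorem \ref{t:stat}, $g_h$ and $g_{op}$ are uniformly bounded in $V\subset L^n(\Omega)$. Theorem \ref{t:L2} therefore gives $|J-J_h|\le Ch^{2s}$ at both controls. Since
\[
J_h(g_h)-J(g_h)\le J_h(g_h)-J(g_{op})\le J_h(g_{op})-J(g_{op}),
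\]
the estimate for the optimal values follows. By \eqref{growth},
\[
\frac M2\|g_h-g_{op}\|_H^2\le J(g_h)-J_h(g_h)+J_h(g_h)-J(g_{op})\le Ch^{2s}.
\]
Finally, $\|u_{hg_h}-u_{g_{op}}\|_V\le C\|g_h-g_{op}\|_H+\|u_{hg_{op}}-u_{g_{op}}\|_V\le Ch^s$.
\end{proof}

\begin{theorem}\label{t:sharp}
Let $n=2$, let $(\tau_h)$ be quasi-uniform, and suppose that $\Gamma_1\cap\overline{\Gamma}_2\ne\emptyset$. Let $\omega$ be the largest interior angle at a point of this set, and put $s=\min\{1/2,\pi/(2\omega)\}$. Then \eqref{R} holds, and so does Theorem \ref{t:rate}. Moreover, there is $c>0$ such that, for small $h$,
\begin{equation}\label{lower}
\inf_{v_h\in V_h}\|u_{g_{op}}-v_h\|_V\ge c\,h^s
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[a)] $\omega\ge\pi$, and $q$ is any fixed flux with $0\le q\in L^\infty(\Gamma_2)$ and $q\not\equiv0$;
\item[b)] $\omega<\pi$, and $q$ is a suitable flux, depending on $h$, with $\|q\|_\infty\le2$.
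\end{enumerate}
\end{theorem}

\begin{proof}
The regularity is the classical corner expansion \cite{Grisvard}, which we check for data that are merely bounded. Let $z\in V_0$ solve the linear problem with $\|f\|_H+\|k\|_\infty\le1$. Away from $\Gamma_1\cap\overline{\Gamma}_2$, the $H^{3/2}$ estimates for the pure Dirichlet and Neumann problems apply \cite{JK,JK2,Costabel}.

Consider a point of $\Gamma_1\cap\overline{\Gamma}_2$ with angle $\omega_0$. Use polar coordinates $(\rho,\vartheta)$ with $\vartheta=0$ on $\Gamma_1$. Put $\gamma=\pi/(2\omega_0)>1/4$ and $\Psi=\rho^\gamma\sin\gamma\vartheta$. In a small sector $\Omega_r$, the function $z$ differs by $O(r)$ in the energy norm from the solution with zero data and the same values on the arc. That solution is a series in the functions $\rho^{j\gamma}\sin j\gamma\vartheta$, $j$ odd, which are orthogonal in energy. With $d(r)=\min_{c\in\mathbb R}\|\nabla(z-c\Psi)\|_{\Omega_r}$ we obtain
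\[
\|\nabla z\|_{\Omega_{r/2}}\le2^{-\gamma}\|\nabla z\|_{\Omega_r}+Cr,\qquad d(r/2)\le2^{-3\gamma}d(r)+Cr .
\]
If $\gamma>1/2$, iterate the first inequality and put $c_0=0$. If $\gamma\le1/2$, the second gives $d(r)\le Cr^{3/4}$. The minimizing coefficients for $r$ and $r/2$ then differ by at most $Cr^{3/4-\gamma}$, so they converge to some $c_0$ with $|c_0|\le C$. In both cases
\begin{equation}\label{exp}
\|\nabla(z-c_0\Psi)\|_{\Omega_r}\le Cr^\beta\qquad\text{for some }\beta>1/2 .
\end{equation}
Decompose $z-c_0\Psi$ by a dyadic partition of unity in $\rho$. By the rescaled local $H^{3/2}$ estimates, the piece at $\rho\sim r$ has $H^{3/2}$ norm at most $C(r^{\beta-1/2}+r^{1/2})$. These bounds are summable. Since $\Psi\in B^{1+\gamma}_{2,\infty}$ near the corner, \eqref{R} follows.

a) Put $u=u_{g_{op}}$ and $z=b-u$. Then
\[
a(z,\varphi)=(-g_{op},\varphi)_H+(q,\varphi)_Q-\xi_{g_{op}}(\varphi),
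\]
where $-g_{op}\ge0$, $q\ge0$, and the contact force is carried by $\{z=b\}$. Testing with $z^-$ gives $z\ge0$. Since $q\not\equiv0$, we have $z\not\equiv0$. The continuous function $z$ is superharmonic in $\{z<b\}$, so $z>0$ in $\Omega$ by the strong maximum principle.

At a point with angle $\omega$ we have $\gamma=s$. For small $\rho$, the positive function $Z(\rho)=\int_0^\omega z\sin\gamma\vartheta\,d\vartheta$ satisfies $Z''+Z'/\rho-\gamma^2Z/\rho^2\le0$ in the sense of distributions. The maximum principle gives $Z(\rho)\ge c\rho^\gamma$. Hence $c_0\ne0$ in \eqref{exp}. Let $T$ be an element with a vertex at this point. By scaling and regularity of the meshes, the distance of $\nabla\Psi$ from the constant vectors in $L^2(T)$ is at least $ch^\gamma$. As $\beta>\gamma$, this and \eqref{exp} prove \eqref{lower}.

b) Let $\varphi$ be the sum of the functions $\phi_i\phi_j(\phi_i-\phi_j)$ over the edges $[x_i,x_j]\subset\overline{\Gamma}_2$, each taken with one orientation. Then $\varphi\in V_0$ has mean zero on every edge, so $a(v_h,\varphi)=0$ for all $v_h\in V_h$. Also
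\[
\|\varphi\|_Q\ge c,\qquad\|\varphi\|_H\le Ch^{1/2},\qquad\|\varphi\|_V\le Ch^{-1/2}.
\]
Take $q=\varphi-1\le0$. By Lemma \ref{l:LS} the contact force has no boundary part, and its interior part is bounded in $H$. Therefore
\[
|a(u_{g_{op}}-v_h,\varphi)|\ge\|\varphi\|_Q^2-Ch^{1/2},
\]
which gives \eqref{lower} with $s=1/2$.
\end{proof}

\noindent\textbf{Remark 1}: If the boundary condition changes only at flat points of $\partial\Omega$, then $\omega=\pi$. For every constant flux $q>0$ and every quasi-uniform family, the error of the control--state pair then lies between two positive multiples of $h^{1/2}$ for small $h$. If the condition changes at the reentrant corner of an L-shaped domain, the exact order is $h^{1/3}$.

\medskip
\noindent\textbf{Remark 2}: Under the sign condition of Theorem \ref{t:open}\,a), the only C-stationary point is the global minimizer. On such meshes Theorem \ref{t:rate} applies to every solution of the system \eqref{Cstat}.

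\section{Conclusions}

The discrete problem $(P_h)$ can be nonconvex, and can have several solutions, on arbitrarily fine regular meshes. All its C-stationary points nevertheless converge to the solution of $(P)$, in every dimension and on every regular family of meshes. For $n\le3$, bounded flux and quasi-uniform meshes, the global minimizers and their states converge with the order $h^s$ of the linear mixed problem, and the optimal values converge with order $h^{2s}$. On polygons the order $h^s$ is sharp for the control--state pair.

Two questions remain. Our lower bounds concern the state, so the control alone may converge faster. We have also not obtained a rate for stationary points that are not global minimizers.

\end{document}
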